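\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\B}{\bar{\mathcal{B}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Farthest Point in an Intersection of Balls from a Typical Point of the Convex Hull of the Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The farthest point of an intersection of balls from a given point can be found in polynomial time when the given point is not interior to the convex hull of the centers. For interior points the problem is NP-hard. We ask how much of the convex hull the hard points can fill.

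We prove that, for every system of balls, a randomized algorithm solves the problem to $b$ bits from all of the hull except a fraction $\delta$ of its volume, in time polynomial in the input length, $b$ and $1/\delta$. The same method computes the distance to the boundary from most points of any convex body given by a membership oracle. Under the Gap Exponential Time Hypothesis, a power of $1/\delta$ in the running time is necessary, already for $2n$ congruent balls in $\R^n$.
\end{abstract}

\section{Introduction}

Take $n\ge2$, points $C_1,\dots,C_m\in\mathbb{Q}^n$, and radii $r_k>0$ with rational squares, and let $L$ be the total bit length of these data. Writing $\B(y,r)$ for a closed ball, put
\begin{align}
\Q&=\bigcap_{k=1}^m\B(C_k,r_k), & \K&=\operatorname{conv}\{C_1,\dots,C_m\},\nonumber\\
h(x)&=\max_k\left(\|x-C_k\|^2-r_k^2\right), & g(x)&=\|x-C_0\|^2 .
\end{align}
Both $\Q$ and $\K$ are assumed to have interior points. For a given $C_0\in\R^n$ we want to solve
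\begin{align}\label{P}
F(C_0)=\max_{x\in\Q}\|x-C_0\| .
\end{align}
The function $g-h$ is concave, is at least $g$ on $\Q$, and equals $g$ on $\partial\Q$. Maximizing it over $\Q$ is therefore a convex relaxation of the squared problem. It is equivalent to the standard semidefinite relaxation \cite[Remark 1]{XYW}.

What is known depends on the position of $C_0$.
\begin{enumerate}
\item For $C_0\notin\K$ the relaxation is exact and (\ref{P}) is solvable in polynomial time \cite{XYW,Cos1}. This extends a result of Beck for few balls \cite{Beck}.

\item For $C_0\in\partial\K$ the relaxation is still exact \cite{XYW,Cos1}. Costandin \cite{Cos2} studies the maximizers in this case for congruent balls. He observes that, under suitable hypotheses, the maximizer for a point of a facet also serves the interior points close enough to it. The size of this neighborhood is not estimated.

\item For $C_0\in\operatorname{int}\K$ the problem is NP-hard. Xia, Yang and Wang \cite{XYW} solve it when $n$ or $m-n$ is fixed, and give an approximation algorithm whose ratio depends on the instance. Later papers propose a randomized approximation procedure \cite{CC} and treat instances with side information about the solution \cite{Cos3}.
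\end{enumerate}

The observation in \cite{Cos2} leads to a question that we have not found in the literature. \emph{If the balls are chosen by an adversary, what fraction of the volume of $\K$ can consist of hard points $C_0$?}

Theorem \ref{T3} shows that this fraction is smaller than any inverse polynomial. Outside a part of $\K$ of relative volume $\delta$, problem (\ref{P}) is solved with error $2^{-b}$ in time $\poly(L,b,1/\delta)$. Theorem \ref{T4} shows that, under a standard hypothesis, the dependence on $\delta$ is optimal up to the exponent.

The relaxation does not give this result, because it can fail on the whole interior. Indeed, suppose that $\|C_k\|=1$ and $r_k=r>1$ for all $k$. Then $g(x)-h(x)$ is a constant plus $2\min_k(C_k-C_0)^Tx$. For every $C_0\in\operatorname{int}\K$ its only maximizer is $0\in\operatorname{int}\Q$. Nor is it enough to move $C_0$ to the boundary, since that changes $F(C_0)$ by an amount which does not decrease with $b$.

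Our starting point is a fact used in the proof of \cite[Theorem 1]{Cos2}: a farthest point $x^\star$ stays farthest when $C_0$ moves straight away from it. This ray leaves $\K$, so some exterior point has the same solution as $C_0$. The direction of the ray is unknown. We find it one bit at a time, by solving (\ref{P}) at random exterior points.

The search borrows several standard devices. Gaussians restricted to a convex set are used as in the proximal sampler \cite{LST}. A list of candidates is grown and thinned in the manner of \cite{AV}, with the mixture weights of \cite{VG}. Gradually reducing the noise added to an observation also appears in \cite{XGP}. The new ingredients are the inequalities of Lemmas \ref{L2} and \ref{L3}, which keep the list short in every dimension.

\section{Geometry Results}

Fix a convex body $\Omega\subset\R^n$ of volume $V$. For a scale $\sigma>0$ let $\gamma$ be the density of $N(0,\sigma^2I)$, and define
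\begin{align}
w(\theta)=\int_\Omega\gamma(z-\theta)\,dz,\qquad
\pi_\theta(z)=\frac{\gamma(z-\theta)}{w(\theta)}\quad(z\in\Omega).
\end{align}
Then $\int_{\R^n}w=V$, and $\pi_\theta$ is a probability density on $\Omega$. We use the same symbol for its measure and write $\bar z_\theta$ for its mean. By scaling, the proofs of the first three lemmas may take $\sigma=1$.

For two measures the coupling below is a case of \cite[Proposition 1.1]{KMP}. We need it for many measures at once, and the same proof works.

\begin{lemma}\label{L1}
For any finitely many points $\theta_i$ there are jointly distributed $Z_i\sim\pi_{\theta_i}$ with $\|Z_i-Z_j\|\le\|\theta_i-\theta_j\|$ almost surely for all $i,j$. Moreover, for all $\theta,a\in\R^n$ and $z\in\Omega$,
\begin{align}\label{tilt}
\frac{\pi_{\theta+a}(z)}{\pi_\theta(z)}\ge
\exp\frac{a^T(z-\bar z_\theta)-\|a\|^2/2}{\sigma^2},
\qquad
\int_\Omega\frac{\pi_\theta^2}{\pi_{\theta+a}}\le e^{\|a\|^2/\sigma^2}.
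\end{align}
\end{lemma}

\begin{proof}
The function $\Phi_p(x)=p\dist(x,\Omega)^2$ is convex and has a Lipschitz gradient. With one Brownian motion $\beta$ for all $i$, solve
\[
dX^i_s=-\left(X^i_s-\theta_i+\nabla\Phi_p(X^i_s)\right)ds+\sqrt2\,d\beta_s,\qquad X^i_0=0 .
\]
The difference $Y=X^i-X^j$ is continuously differentiable, and convexity gives
\[
\tfrac12\tfrac{d}{ds}\|Y\|^2\le-\|Y\|^2+\|Y\|\,\|\theta_i-\theta_j\|.
\]
Hence $\|Y\|\le\|\theta_i-\theta_j\|$ at all times. As $s\to\infty$, the law of $X^i_s$ tends to the one with density proportional to $\exp(-\|x-\theta_i\|^2/2-\Phi_p(x))$. As $p\to\infty$, this tends to $\pi_{\theta_i}$. In both limits the joint laws are tight and the distance constraints are closed. Subsequential limits therefore give the coupling.

Next let $\ell(a)=\ln\int e^{a^T(z-\bar z_\theta)}\pi_\theta(z)\,dz$, so that $\pi_{\theta+a}/\pi_\theta=e^{a^T(z-\bar z_\theta)-\ell(a)}$. The gradient $\nabla\ell(a)=\bar z_{\theta+a}-\bar z_\theta$ has norm at most $\|a\|$, by the coupling. Thus $\ell(a)\le\|a\|^2/2$, which is the first inequality. The integral in the second equals $e^{\ell(a)+\ell(-a)}$.
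\end{proof}

A \emph{monotone family} consists of a finite set $U\subset\R^n$ and measurable sets $A_u\subseteq\Omega$, $u\in U$, such that $B_u:=A_u+u\subseteq\Omega$ and
\[
(u-u')^T(y-y')>0\qquad\text{for }u\ne u',\ y\in A_u,\ y'\in A_{u'} .
\]
For the translated sets this says
\begin{align}\label{sep}
(u-u')^T(z-z')>\|u-u'\|^2\qquad\text{for }u\ne u',\ z\in B_u,\ z'\in B_{u'} .
\end{align}
In particular the $A_u$ are disjoint, and so are the $B_u$. Later, $A_u$ will consist of interior points which share a solution, and the shift $u$ will carry them out of $\K$. None of our bounds depends on the size of $U$.

\begin{lemma}\label{L2}
Every monotone family satisfies, for all $\theta\in\R^n$ and $\kappa\in[0,1]$,
\begin{align}
\sum_{u}\pi_{\theta+\kappa u}(B_u)&\le1,\label{pack}\\
\sum_{u,u'}\pi_\theta(B_u)\,\pi_\theta(B_{u'})\,e^{\|u-u'\|^2/(8\sigma^2)}&\le1.\label{conc}
\end{align}
\end{lemma}

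\begin{proof}
Couple $Z_u\sim\pi_{\theta+\kappa u}$ by Lemma \ref{L1}. Then $(u-u')^T(Z_u-Z_{u'})\le\|u-u'\|^2$. By (\ref{sep}), at most one of the events $Z_u\in B_u$ occurs. This proves (\ref{pack}).

Let $B=\bigcup_uB_u$. For $z\in B_u$ and $z'\in B_{u'}$ set
\[
k(z,z')=\exp\left(\tfrac12(u-u')^T(z-\bar z_\theta)-\tfrac18\|u-u'\|^2\right).
\]
For fixed $z'$, use (\ref{tilt}) with $a=(u-u')/2$, and then (\ref{pack}) at the point $\theta-u'/2$ with $\kappa=1/2$. This gives
\[
\int_Bk(z,z')\,\pi_\theta(z)\,dz\le\sum_u\pi_{\theta+(u-u')/2}(B_u)\le1 .
\]
So the integral of $k$ over $B\times B$ against $\pi_\theta\otimes\pi_\theta$ is at most one. By (\ref{sep}),
\[
\frac{k(z,z')+k(z',z)}2\ge
\exp\left(\tfrac14(u-u')^T(z-z')-\tfrac18\|u-u'\|^2\right)\ge e^{\|u-u'\|^2/8}.
\]
Integrating this inequality proves (\ref{conc}).
\end{proof}

Fix $\epsilon\in(0,1/2)$ and put $D=\sqrt{8\ln(2/\epsilon^2)}$. For $u\in U$ define
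\begin{align}\label{G}
G(\theta,u)=\bigcup_{u'\in U:\ \|u'-u\|\le D\sigma}
\left\{z\in B_{u'}:\ \|z-u'+u-\theta\|\le\|z-\theta\|\right\}.
\end{align}
The label $u'$ of any point of this set approximates $u$ within $D\sigma$. The next lemma shows that such points are usually not rare.

\begin{lemma}\label{L3}
Let $y$ be uniform in $\Omega$ and let $\eta=y+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. With probability at least $1-2\epsilon$, either $y$ lies in no $A_u$, or $y\in A_u$ and the point $\theta=\eta+u$ satisfies
\begin{align}\label{good}
w(\theta)\ge\epsilon\,w(\eta),\qquad \pi_\theta(G(\theta,u))\ge\epsilon/4 .
\end{align}
\end{lemma}

\begin{proof}
The law of $\eta$, restricted to the event $y\in A_u$, has density
\begin{align}\label{dens}
\frac1V\int_{A_u}\gamma(\eta-y)\,dy=\frac1V\,w(\eta+u)\,\pi_{\eta+u}(B_u).
\end{align}
By (\ref{pack}) with $\kappa=1$,
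\[
\mathbb{E}\sum_u1_{\{y\in A_u\}}\frac{w(\eta)}{w(\eta+u)}
=\frac1V\int w(\eta)\sum_u\pi_{\eta+u}(B_u)\,d\eta\le1 .
\]
By Markov's inequality, the first condition in (\ref{good}) fails with probability at most $\epsilon$.

For the second condition, fix $\theta$. Let $Y_\theta$ be the union of those $B_u$ for which $\pi_\theta(G(\theta,u))<\epsilon/4$, and let $p=\pi_\theta(Y_\theta)$. If $z\in B_u$ and $z'\in B_{u'}$, then (\ref{sep}) gives
\[
(u'-u)^T(z'-\theta)+(u-u')^T(z-\theta)\ge\|u-u'\|^2 .
\]
One of the two terms on the left is at least $\|u-u'\|^2/2$. When $\|u-u'\|\le D$, this means that $z'\in G(\theta,u)$ or $z\in G(\theta,u')$.

Now draw $z,z'$ independently from $\pi_\theta$. By (\ref{conc}), they both lie in $B$ with labels more than $D$ apart with probability at most $e^{-D^2/8}=\epsilon^2/2$. The probability that both lie in $Y_\theta$ therefore satisfies
\[
p^2\le\epsilon^2/2+2p\cdot\epsilon/4 ,
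\]
and so $p\le\epsilon$. By (\ref{dens}), the second condition fails with probability $V^{-1}\int w(\theta)\pi_\theta(Y_\theta)\,d\theta\le\epsilon$.
\end{proof}

\textbf{The search procedure.}
Let $\Or:\Omega\to\R^n$ be a measurable map with $\Or(z)=u$ for $z\in B_u$. Its other values are arbitrary. Given $y\in A_u$, we want to find $u$ by evaluating $\Or$. Choose $\Delta\ge\operatorname{diam}\Omega$ and an integer $J\ge0$, and put
\[
M=\left\lceil32\,\epsilon^{-4}e^{4D^2}\right\rceil=\left\lceil2^{37}\epsilon^{-68}\right\rceil,\qquad N=\lceil M/\epsilon\rceil .
\]
Start with the list $\mathcal L=(0)$. For $j=0,\dots,J$, perform the following round at the scale $\sigma=2^{-j}\Delta$.
\begin{enumerate}
\item Draw $\eta=y+\sigma\xi$, with a fresh standard Gaussian vector $\xi$.
\item For each entry $a$ of $\mathcal L$, draw $M$ independent points from $\pi_{\eta+a}$.
\item Keep each drawn point $z$ independently with probability $\min\{1,\rho(z)/q(z)\}$, where
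\[
\rho(z)=\frac{\gamma(z-\Or(z)-\eta)}{w(\eta)},\qquad q(z)=\sum_{a\in\mathcal L}\pi_{\eta+a}(z).
\]
\item Replace $\mathcal L$ by the list of values $\Or(z)$ at the kept points. If there are more than $N$ of them, stop with the empty list.
\end{enumerate}

\begin{theorem}\label{T1}
Let $y$ be uniform in $\Omega$. With probability at least $1-4(J+1)\epsilon$, either $y$ lies in no $A_u$, or $y\in A_u$ and the final list has an entry within $2^{-J}D\Delta$ of $u$.
\end{theorem}

\begin{proof}
We first bound the length of the list. Given $y$, $\eta$ and the current list, the expected number of points kept in a measurable set $S\subseteq\Omega$ is $M\int_S\min\{q,\rho\}$. Since $\eta$ has density $w/V$,
\[
\mathbb{E}\int_\Omega\rho=\frac1V\int_\Omega\int_{\R^n}\gamma(z-\Or(z)-\eta)\,d\eta\,dz=1 .
\]
Thus a given round keeps more than $N$ points with probability at most $M/N\le\epsilon$.

Next suppose that $y\in A_u$, that the current list has an entry $a$ with $\|a-u\|\le2D\sigma$, and that (\ref{good}) holds. Write $\theta=\eta+u$ and $G=G(\theta,u)$. For $z\in G$, (\ref{G}) and (\ref{good}) give
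\[
\rho(z)\ge\gamma(z-\theta)/w(\eta)\ge\epsilon\,\pi_\theta(z).
\]
Also $q\ge\pi_{\theta+a-u}$. Hence $\min\{q,\rho\}\ge\epsilon\mu$ on $G$, where $\mu=\min\{\pi_\theta,\pi_{\theta+a-u}\}$. By the Cauchy--Schwarz inequality and (\ref{tilt}),
\[
\frac{\epsilon^2}{16}\le\pi_\theta(G)^2\le\int_G\mu\cdot\int_\Omega\frac{\pi_\theta^2}{\mu}
\le\left(1+e^{4D^2}\right)\int_G\mu .
\]
The expected number of points kept in $G$ is therefore at least $M\epsilon^3e^{-4D^2}/32\ge1/\epsilon$. This number is a sum of independent indicators, so it is zero with probability at most $e^{-1/\epsilon}\le\epsilon$.

A point kept in $G$ supplies an entry within $D\sigma$ of $u$. This is exactly what the next round, at scale $\sigma/2$, requires. The first round has the entry $0$, and $\|u\|\le\Delta\le2D\Delta$. With Lemma \ref{L3}, each round contributes at most $\epsilon+\epsilon+2\epsilon$ to the probability of failure.
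\end{proof}

\textbf{Complexity analysis.}
Consider a convex body given by a membership oracle, a ball inside it and a ball around it. We use two classical results, whose running times are polynomial in $n$ and in the bit length of the two balls.
\begin{enumerate}
\item[(a)] A convex Lipschitz function that can be evaluated to any precision can be minimized over the body within $\alpha$, in time polynomial also in $\log(1/\alpha)$ and the logarithm of its Lipschitz constant. One can also find an ellipsoid that contains the body and lies inside it after shrinking about its center by the factor $(n+1)\sqrt n$ \cite[Chapter 4]{GLS}.
\item[(b)] In time polynomial also in $1/\zeta$, one can sample within total variation distance $\zeta$ of the uniform law, and estimate the volume within a factor $1\pm\zeta$ with probability $1-\zeta$ \cite{DFK,KLS}.
\end{enumerate}
A real input point is accessed through its leading binary digits.

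\begin{lemma}\label{L4}
Let $\Omega$ have a membership oracle, with $\B(0,1/R)\subseteq\Omega\subseteq\B(0,2R)$ for an integer $R$. Let $\|\Or\|\le\Delta=4R$. There is a $P_0=\poly(n,\log R,J,1/\epsilon)$, independent of $\Or$ and of $y\in\Omega$, with the following property. Let $P'\ge P\ge P_0$, and suppose that a subroutine computes $\Or(z)$ within $2^{-P}$ from $P'$ digits of $z$. Then the procedure can be simulated in time $\poly(P_0,P')$, so that with probability at least $1-\epsilon$ the simulated and exact lists agree entrywise within $2^{-P}$.
\end{lemma}

\begin{proof}
The procedure makes at most $T=(J+1)(1+2MN)$ random choices. Let $\zeta$ be a small constant times $\epsilon/T$. It suffices to reproduce each choice with error $O(\zeta)$ in total variation, given that the earlier choices were reproduced.

In each round, discard the event $\|\xi\|^2>n/\zeta$, which has probability at most $\zeta$. All vectors then have norm $O(R\sqrt{n/\zeta})$, and $\sigma\ge2^{-J}$. We have $\nabla\ln\gamma(x)=-x/\sigma^2$ and $\nabla\ln w(\theta)=(\bar z_\theta-\theta)/\sigma^2$. So, for a polynomial $P_0$, errors of size $O(\sqrt nR\,2^{-P})$ in the arguments change each $\pi_\theta$ and each ratio $\rho/q$ by a factor $e^{O(\zeta)}$.

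It remains to estimate $w(\theta)$ and to sample from $\pi_\theta$, for rational $\theta$. Let $H(z)=\|z-\theta\|^2/(2\sigma^2)$. By (a), find $z_0\in\Omega$ and a rational $H_0$ with $H(z_0)+\zeta\le H_0\le\min_\Omega H+3\zeta$. Consider the convex bodies
\[
\Omega_i=\{z\in\Omega:\ H(z)\le H_0+i\zeta\},\qquad i\ge0 .
\]
Shrinking $\B(0,1/R)$ towards $z_0$ gives a ball of polynomial bit length inside $\Omega_0$. Shrinking $\Omega_i$ towards the minimizer of $H$ shows that $\vol\Omega_i\le(i+1)^n\vol\Omega_0$. On $\Omega$, the function
\[
(1-e^{-\zeta})\sum_{i\ge0}e^{-H_0-i\zeta}\,1_{\Omega_i}
\]
is within a factor $e^{3\zeta}$ of $e^{-H}$. By the volume bound, its first $\poly(n,1/\zeta)$ terms carry all but a fraction $\zeta$ of its integral. Up to errors $O(\zeta)$, then, $w(\theta)$ is a weighted sum of polynomially many volumes, and $\pi_\theta$ is the corresponding mixture of uniform laws. Both are handled by (b), with the weights stored as logarithms.
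\end{proof}

\textbf{From the exterior to the interior.}
For a continuous function $c$ on the unit sphere let
\begin{align}
f(y)=\max_{\|\nu\|=1}\left(\nu^Ty+c(\nu)\right).
\end{align}
A unit vector $\nu$ is \emph{$\alpha$-optimal at $y$} if $\nu^Ty+c(\nu)\ge f(y)-\alpha$.

\begin{theorem}\label{T2}
Let $K\subseteq\B(0,R)$ be a convex body with a membership oracle and a known inner ball of radius $1/R$, and let $c$ be $R$-Lipschitz. Suppose that deterministic subroutines, with running time polynomial in the bit length of their arguments,
\begin{enumerate}
\item[(i)] evaluate $c$ within $\alpha$ at any rational unit vector, and
\item[(ii)] return a rational $\alpha$-optimal unit vector at any rational $z\notin K$.
\end{enumerate}
Then for all $b\in\mathbb{N}$ and $\delta\in(0,1)$, a randomized algorithm using $\poly(n,\log R,b,1/\delta)$ steps and calls has the following property. For every $y\in K$ outside a set of volume at most $\delta\vol K$, it returns a $2^{-b}$-optimal vector at $y$ with probability at least $1-2^{-b}$.
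\end{theorem}

\begin{proof}
Move the origin to the center of the ellipsoid in (a). This adds a linear function to $c$. After multiplying $R$ by a polynomial in $n$, we may assume that $c$ is still $R$-Lipschitz and that
\[
\B(0,1/R)\subseteq K\subseteq\B(0,R),\qquad -K\subseteq2n^2K .
\]
Put $\Omega=(1+2/n)K$ and $\mathcal S=\Omega\setminus(1+1/n)K$. Then $\vol\Omega\le8\vol K$, and every point of $\mathcal S$ is at distance at least $1/(nR)$ from $K$.

\emph{Step 1: the length of the shift.}
Let $\lambda=1/(4n^3)$, and let $\mathcal T$ consist of the numbers $3R(1-\lambda)^i$, $i\ge0$, that are at least $1/(nR)$. Thus $|\mathcal T|=O(n^3\log(nR))$. We claim that for every $y\in K$ and unit vector $\nu$, some $t\in\mathcal T$ has $y+t\nu\in\mathcal S$.

Let the ray meet $\partial\Omega$ at $z_1=y+t_1\nu$. Then $2/(nR)\le t_1\le3R$, so some $t\in\mathcal T$ equals $(1-\lambda')t_1$ with $0\le\lambda'\le\lambda$. The point $z=y+t\nu$ lies in $\Omega$, and $z_1=z+\lambda'z_1+\lambda'(-y)$. In terms of the gauge of $K$,
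\[
1+2/n=\|z_1\|_K\le\|z\|_K+\lambda(2+2n^2)<\|z\|_K+1/n .
\]
Hence $z\in\mathcal S$.

\emph{Step 2: the monotone families.}
Let $0<\alpha<1/(nR)$, to be fixed below. Take a finite set $\mathcal N$ of unit vectors that contains an $\alpha$-optimal vector at every point of $K$. This set is used only in the analysis. For $t\in\mathcal T$ and $\nu\in\mathcal N$, let $A_{t\nu}$ be the set of $y\in K$ such that $y+t\nu\in\mathcal S$ and $\nu$ is the only maximizer of $\nu^Ty+c(\nu)$ over $\mathcal N$. If $y\in A_{t\nu}$, $y'\in A_{t\nu'}$ and $\nu\ne\nu'$, then
\[
(\nu-\nu')^Ty>c(\nu')-c(\nu)>(\nu-\nu')^Ty' .
\]
So for each $t$ these sets form a monotone family with $U=t\mathcal N$. Ties occur only on finitely many hyperplanes. By Step 1, almost every $y\in K$ therefore belongs to some $A_{t\nu}$.

\emph{Step 3: the map $\Or$.}
Fix $t\in\mathcal T$. Given $z\in\Omega$, truncate it to a rational point within distance $\alpha$. Let $\tilde\nu(z)$ be the output of (ii) at that point, or a fixed rational unit vector if that point lies in $K$. Define $\Or=u$ on each $B_u$, and $\Or=t\tilde\nu$ elsewhere.

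Suppose that $z=y+t\nu$ with $y\in A_{t\nu}$. The truncated point lies outside $K$, so $\tilde\nu=\tilde\nu(z)$ is $3\alpha$-optimal at $z$. Since $\nu$ is $\alpha$-optimal at $y$,
\[
f(y)+t\,\tilde\nu^T\nu\ \ge\ \tilde\nu^Tz+c(\tilde\nu)\ \ge\ f(z)-3\alpha\ \ge\ f(y)+t-4\alpha .
\]
Thus $t\|\tilde\nu-\nu\|^2\le8\alpha$. The computable map $t\tilde\nu$ is therefore within $\sqrt{24R\alpha}$ of $\Or$ on all of $\Omega$.

\emph{Step 4: the algorithm.}
Let $J$ be a sufficiently large constant times $b+\log(2nR/\delta)$, rounded up, and let
\[
\epsilon=\frac{\delta}{80\,|\mathcal T|\,(J+1)} .
\]
Take $P=\max\{P_0,J\}$, with $P_0$ from Lemma \ref{L4}, and then $\alpha=4^{-P}/(24nR)$. This order of choices is possible because $P_0$ does not depend on $\Or$. Simulate the procedure for every $t\in\mathcal T$, and collect the unit vectors obtained by dividing the final entries by $t$.

Suppose that $y\in A_{t\nu}$ and that the run for this $t$ succeeds. Then some collected vector is within $nR(4RD\,2^{-J}+2^{-P})$ of $\nu$. The objective is $2R$-Lipschitz in $\nu$, so by the choice of $J$ this vector is $2^{-b-1}$-optimal at $y$.

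For $y$ uniform in $K$, Theorem \ref{T1} and Lemma \ref{L4} bound the probability of failure by
\[
|\mathcal T|\left(8\cdot4(J+1)\epsilon+\epsilon\right)\le\delta/2 .
\]
Hence the points $y$ whose failure probability exceeds $1/2$ have volume at most $\delta\vol K$. Repeat the whole computation $b$ times. Use (i) to evaluate the objective within $2^{-b-2}$ at all collected vectors, and return the best one.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{T3}
There is a randomized algorithm with running time $\poly(L,b,1/\delta)$ and the following property. For every system of balls, every $b\in\mathbb{N}$ and every $\delta\in(0,1)$, there is a set $\mathcal E\subseteq\K$ with $\vol\mathcal E\le\delta\vol\K$ such that, for each $C_0\in\K\setminus\mathcal E$, the algorithm returns with probability at least $1-2^{-b}$ a point $x\in\Q$ with
\[
\|x-C_0\|\ge F(C_0)-2^{-b}.
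\]
\end{theorem}

\begin{proof}
For some $R=2^{\poly(L)}$, both $\K$ and $\Q$ lie in $\B(0,R)$ and contain computable balls of radius $1/R$. For $\Q$ this holds because $\min h$ is negative and is the value of a rational convex quadratic program. Membership in $\K$ is a linear program.

Apply Theorem \ref{T2} with $K=\K$ and $c(\nu)=\max_{x\in\Q}(-\nu^Tx)$. Then $f=F$, and (i) follows from (a).

Condition (ii) is the known exterior case, whose proof we recall. For $z\notin\K$, compute $d$ with $d^T(C_k-z)>0$ for all $k$. The function
\[
\psi(x)=\|x-z\|^2-h(x)=\min_k\left(2(C_k-z)^Tx+r_k^2-\|C_k\|^2+\|z\|^2\right)
\]
is concave and increases in the direction $d$. Its maximum over $\Q$ is at least $F(z)^2$. Maximize it over $\Q$ within $\alpha'$. Then move along $d$, using bisection, to a point $x$ with $-\alpha'\le h(x)\le0$. This gives $\|x-z\|^2\ge F(z)^2-2\alpha'$. The vector $\nu=(z-x)/\|z-x\|$ satisfies $\nu^Tz+c(\nu)\ge\|z-x\|$. Since $F(z)\ge1/R$, an $\alpha'$ of polynomial bit length and a rational unit vector near $\nu$ give (ii).

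Finally, let $\nu$ be $2^{-b-1}$-optimal at $C_0$. By (a), find $x\in\Q$ with $-\nu^Tx\ge c(\nu)-2^{-b-1}$. Then $\|C_0-x\|\ge\nu^T(C_0-x)\ge F(C_0)-2^{-b}$.
\end{proof}

Theorem \ref{T2} also applies to the distance from an interior point to the boundary of a convex body. That distance is NP-hard to compute even for the center of a symmetric polytope given by its vertices \cite{BGKL,GK}.

\begin{corollary}
Let $K\subseteq\B(0,R)$ be a convex body with a membership oracle and a known inner ball of radius $1/R$. For all $y\in K$ outside a set of volume at most $\delta\vol K$, the number $\dist(y,\partial K)$ can be computed within $2^{-b}$, with probability at least $1-2^{-b}$, in time $\poly(n,\log R,b,1/\delta)$.
\end{corollary}

\begin{proof}
Put the origin at the center of the inner ball and take $c(\nu)=-\max_{x\in K}\nu^Tx$. Then $f=-\dist(\cdot,\partial K)$ on $K$, and $f=\dist(\cdot,K)$ outside $K$. Apply Theorem \ref{T2} to the body $(1+1/n)K$, with $\delta/3$ in place of $\delta$. For $z$ outside this body, $f(z)\ge1/(nR)$. To obtain (ii), maximize the concave, positively homogeneous function $\nu^Tz+c(\nu)$ over the unit ball and normalize the result. Normalizing does not decrease a positive value.
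\end{proof}

\section{Application: Maximum Cut Problem}

We now show that the dependence on $\delta$ in Theorem \ref{T3} has the right form. Let $\Gamma$ be a loopless multigraph with $p$ edges and $n$ vertices, none of them isolated. Let $\Lambda$ be its Laplacian and $\operatorname{mc}(\Gamma)$ the size of a largest cut. Since $\operatorname{mc}(\Gamma)\ge p/2\ge n/4$,
\begin{align}\label{cut}
\omega:=\max_{s\in\{\pm1\}^n}s^T(I+\Lambda)s=n+4\operatorname{mc}(\Gamma)\le8\operatorname{mc}(\Gamma)\le8p .
\end{align}
This is norm maximization over a parallelotope, as in \cite{BGKL}. We place the centers of the balls at the vertices of its polar.

\subsection{Construction of the balls for a graph}

Fix a rational $\tau\in(0,1/10]$. Compute a rational matrix $W$ with
\[
I+\Lambda\preceq W^TW\preceq(1+\tau)(I+\Lambda),
\]
by rounding up the square roots of the pivots in a Cholesky factorization. Take the $2n$ balls with centers $C_{k\pm}=\pm W^{-T}e_k$ and common radius $r=12p/\tau$. Then
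\[
\K=\left\{y:\ (Ws)^Ty\le1\ \text{ for all }s\in\{\pm1\}^n\right\}\subseteq\B(0,1).
\]
Consequently $d_0=\dist(0,\partial\K)$ satisfies
\begin{align}\label{d0}
\omega\le d_0^{-2}\le(1+\tau)\,\omega,\qquad d_0\ge1/(3p).
\end{align}

\begin{lemma}\label{L5}
Every $C_0\in\tau\K$ satisfies $(1-\tau)d_0\le r-F(C_0)\le(1+2\tau)d_0$.
\end{lemma}

\begin{proof}
Let $d=\dist(C_0,\partial\K)\le1$. Since $\K=-\K$, we have $(1-\tau)\K\subseteq\K-C_0\subseteq(1+\tau)\K$. Hence $(1-\tau)d_0\le d\le(1+\tau)d_0$.

A point $x$ belongs to $\Q$ exactly when $\K\subseteq\B(x,r)$. In that case $\B(C_0,d)\subseteq\B(x,r)$, so $F(C_0)\le r-d$.

Conversely, let $\nu$ be the outer unit normal of a facet nearest to $C_0$, and put $x=C_0-(\sqrt{r^2-4}-d)\nu$. Any $y\in\K$ has the form $C_0+a\nu+v$, with $-2\le a\le d$, $v\perp\nu$ and $\|v\|\le2$. Therefore
\[
\|y-x\|^2=\left(\sqrt{r^2-4}-d+a\right)^2+\|v\|^2\le r^2 .
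\]
Thus $x\in\Q$ and $F(C_0)\ge r-d-4/r$. Finally, $4/r\le\tau d_0$ by (\ref{d0}).
\end{proof}

\subsection{The cost of shrinking the exceptional set}

The randomized Gap Exponential Time Hypothesis (Gap-ETH) \cite{Din,MR} asserts that there are constants $a,a'>0$ with the following property. No randomized algorithm with running time $O(2^{av})$ distinguishes satisfiable 3-CNF formulas with $v$ variables and $O(v)$ clauses from those in which every assignment violates a fraction $a'$ of the clauses.

\begin{theorem}\label{T4}
Consider algorithms with the guarantee of Theorem \ref{T3}, required only for $2n$ congruent balls in $\R^n$.
\begin{enumerate}
\item If one runs in time $\poly(L,b,\log(1/\delta))$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item Under randomized Gap-ETH there is a $\kappa_0>0$ such that none runs in time $\poly(L,b)\,\delta^{-\kappa_0}$.
\end{enumerate}
\end{theorem}

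\begin{proof}
Run the algorithm on the balls above, with $\delta=\tau^n/10$, with $b=\lceil\log_2(3p/\tau)\rceil$, and with $C_0$ uniform in $\tau\K$. This set is a linear image of a cross-polytope, so the digits of $C_0$ can be generated with polynomial overhead and negligible error. Its volume is $\tau^n\vol\K$, so $C_0\notin\mathcal E$ with probability at least $9/10$. By Lemma \ref{L5}, with probability more than $2/3$ the output satisfies
\[
(1-\tau)d_0\le r-\|x-C_0\|\le(1+3\tau)d_0 .
\]
By (\ref{cut}) and (\ref{d0}), this determines $\operatorname{mc}(\Gamma)$ within a factor $1\pm O(\tau)$.

For the first claim, let $\tau$ be a small constant times $1/p$. Then $\operatorname{mc}(\Gamma)$ is determined exactly, and $\log(1/\delta)=O(n\log(2p))$.

For the second claim, the standard gadget reductions \cite{PY} turn the formulas of Gap-ETH into multigraphs of size $O(v)$, with a constant relative gap in $\operatorname{mc}(\Gamma)$. A small constant $\tau$ resolves this gap. The total time is $\poly(v)\,\delta^{-O(\kappa_0)}=\poly(v)\,2^{O(\kappa_0v)}$. For small $\kappa_0$ this contradicts the hypothesis.
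\end{proof}

\section{Conclusion}

Although problem (\ref{P}) is NP-hard inside the convex hull of the centers, no arrangement of balls makes it hard on an inverse-polynomial fraction of that hull. Solutions at exterior points yield, in randomized polynomial time, the solution at all interior points outside a set of relative volume $\delta$. Under Gap-ETH, the cost of decreasing $\delta$ is a power of $1/\delta$.

The exponent in our upper bound is very large, and we have not tried to reduce it, so the algorithm is not practical as it stands. It also gives no certificate that a particular $C_0$ lies outside the exceptional set. We leave open the best exponent, and whether a deterministic algorithm can achieve the same guarantee.

\begin{thebibliography}{99}
\bibitem{AV} D. Aldous, U. Vazirani, ``Go with the winners'' algorithms, FOCS 1994.
\bibitem{Beck} A. Beck, On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls, J. Global Optim. 39 (2007).
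\bibitem{BGKL} H. L. Bodlaender, P. Gritzmann, V. Klee, J. van Leeuwen, Computational complexity of norm-maximization, Combinatorica 10 (1990).
\bibitem{CC} B. Costandin, M. Costandin, On efficient approximation of the maximum distance to a point over an intersection of balls, arXiv:2403.02071.
\bibitem{Cos1} M. Costandin, On computing the maximum distance to a fixed point over an intersection of balls, Studia Sci. Math. Hungar. 61 (2024), 400--409.
\bibitem{Cos2} M. Costandin, On maximizing the distance to a given point over an intersection of balls II, arXiv:2307.13015.
\bibitem{Cos3} M. Costandin, An efficient vertex retrieval algorithm for ball polyhedra, arXiv:2607.25752.
\bibitem{Din} I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC, 2016.
\bibitem{DFK} M. Dyer, A. Frieze, R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, J. ACM 38 (1991).
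\bibitem{GK} P. Gritzmann, V. Klee, Computational complexity of inner and outer $j$-radii of polytopes in finite-dimensional normed spaces, Math. Program. 59 (1993).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, Random Structures Algorithms 11 (1997).
\bibitem{KMP} K. A. Khudiakova, J. Maas, F. Pedrotti, $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model, arXiv:2402.04151.
\bibitem{LST} Y. T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, COLT 2021.
\bibitem{MR} P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, ICALP 2017.
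\bibitem{PY} C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991).
\bibitem{VG} E. Veach, L. J. Guibas, Optimally combining sampling techniques for Monte Carlo rendering, SIGGRAPH 1995.
\bibitem{XYW} Y. Xia, M. Yang, S. Wang, Chebyshev center of the intersection of balls: complexity, relaxation and approximation, Math. Program. 187 (2021); numbering as in arXiv:1901.07645.
\bibitem{XGP} Z. Xun, S. Gupta, E. Price, Posterior sampling by combining diffusion models with annealed Langevin dynamics, arXiv:2510.26324.
\end{thebibliography}

\end{document}
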